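# Identifying and Learning Gaussian Mixtures from Planar Shapes and from Three-dimensional Reflection Shapes with Many Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based clustering of landmark data treats configurations as draws from a Gaussian mixture, but sees each draw only up to translation, rotation and scale. This paper asks whether the clusters survive that loss when the means and the nonsingular covariance matrices are arbitrary. In the plane, every finite mixture on $k\ge3$ landmarks is determined by its shape distribution, up to one similarity per component and an explicit two-fold ambiguity for special components. In three dimensions, with at most $M$ components and at least a constant times $M^2$ landmarks, the reflection shapes identify the component distributions, their weights and their mean reflection shapes. In dimension four or more, identifiability fails for every $k\ge3$. For fixed $M$, bounded parameter entries and covariance eigenvalues bounded away from zero, a polynomial-time algorithm estimates the mixing distribution of a complete set of invariants, to any fixed entrywise accuracy, from $O(\log k)$ shapes. It needs no separation, sparsity or genericity. It applies to all $k\ge3$ in the plane, and to $k$ at least a constant times $M^3$ in three dimensions. In the plane, polynomially many shapes also give nearly Bayes-optimal clustering, provided the weights and the distances between clusters are at least inverse-polynomial.

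### Keywords

Finite mixture; Identifiability; Offset-normal shape distribution; Polynomial-time learning; Shape clustering

## 1 Introduction

Many studies in medical imaging and biology divide a population into groups according to the shape of an anatomical structure. The structure is recorded by $k$ landmarks, and its position, orientation and size are discarded (Dryden and Mardia, 1998). A natural model takes the landmarks in each group to be Gaussian. In the plane, the shapes then follow a mixture of the offset-normal distributions of Dryden and Mardia (1991). Welling (2005) and Kume and Welling (2010) fitted such mixtures by the EM algorithm. Huang, Styner and Zhu (2015) added factor structure, penalties and covariates, and used the resulting MOSFA model to cluster corpus callosum outlines. Interpreting such an analysis requires that shapes determine the groups, and that the groups can be found when there are more parameters than subjects.

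Establishing this raises three difficulties. First, each observation loses its own rotation and scale. With correlated, anisotropic errors, Procrustes alignment can be inconsistent even for one group (Lele, 1993; Kent and Mardia, 1997). Second, moments of shapes are not polynomials in the parameters, and there is no comparably explicit density in three dimensions (see Goodall and Mardia, 1993). Third, each group has of order $k^2$ parameters, and the likelihood is not concave.

Earlier work leaves these difficulties unresolved. The identifiability theorems of Yakowitz and Spragins (1968) and Kent (1983) treat Euclidean and directional families. Lele (1993) and Díaz-García and Caro-Lopera (2017) estimate a single mean form, with size observed and a Kronecker covariance. The orbit recovery theory of Bandeira et al. (2023) allows mixtures, but assumes a compact group and isotropic noise. Closest to our problem, Huang et al. (2015) state generic identifiability for planar factor models, and obtain a consistent local maximizer when the number of parameters is $o(n^{1/4})$. For fully observed Gaussian mixtures, Belkin and Sinha (2010) and Moitra and Valiant (2010) gave polynomial-time algorithms for a fixed number of components. Hardt and Price (2015) obtained a sample size logarithmic in the dimension for two components. These algorithms rely on polynomial moments.

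The aim of this paper is to treat shape mixtures with no structure imposed on the covariance and no exceptional parameters left out. In the plane, we find every coincidence between offset-normal distributions and prove that distinct ones are linearly independent. In three dimensions, we show that sufficiently many landmarks always contain an exact internal reference for size. This reduces identifiability up to reflection to a factorization argument, which succeeds in dimension three. A counterexample shows that the conclusion is false in every higher dimension. For a fixed number of components with bounded, well-conditioned parameters, we then turn both positive results into a polynomial-time algorithm.

Some of the tools are borrowed. The use of Hilbert's basis theorem, semialgebraic growth bounds and coordinate projections follows Belkin and Sinha (2010). The size reference adapts the use of Tverberg's theorem by Knill, Laflamme and Viola (2000) to construct quantum codes.

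Section 2 presents the model, the identifiability theorems, the algorithm and its finite-sample properties. Section 3 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Gaussian shape distributions

Consider $k\ge3$ landmarks in $\mathbb R^m$, and put $d=k-1$. Subtracting the first landmark from the others gives the $d\times m$ preform $X$. We assume that $vec(X)\sim N(vec(\mu),\Sigma)$ with $\Sigma$ positive definite, and write $\theta=(\mu,\Sigma)$.

The *shape* of $X$ is its orbit under $X\mapsto sXR$, with $s>0$ and $R\in SO(m)$. Its *reflection shape* is the orbit with $R\in O(m)$, and can be computed from the shape. Let $P_\theta$ be the distribution of the shape if $m=2$, and of the reflection shape if $m=3$. We observe $n$ independent draws from

$$P_G=\sum_{j=1}^M\pi_jP_{\theta_j},\qquad G=\sum_{j=1}^M\pi_j\delta_{\theta_j}. \tag{1}$$

For signed measures, $\|\cdot\|$ is the total variation norm, that is, the $L_1$ norm of the density. For arrays, $\|\cdot\|_\infty$ is the largest modulus of an entry.

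For $m=2$ we regard $X$ as a vector in $\mathbb C^d$, and write $\theta=(\mu,\Gamma,\Psi)$ with

$$\Gamma=E(X-\mu)(X-\mu)^*,\qquad \Psi=E(X-\mu)(X-\mu)^T.$$

Multiplication of $X$ by $h\in\mathbb C\setminus\{0\}$ gives the *similar* parameter $(h\mu,|h|^2\Gamma,h^2\Psi)$. If $\mu\ne0$ and $\Psi=\omega\mu\mu^T$ for some $\omega\in\mathbb C$, we call $(\mu,\Gamma,\bar\omega\mu\mu^T)$ the *twin* of $\theta$. We say that $\theta'$ is *equivalent* to $\theta$ if it is similar to $\theta$ or to its twin.

For $m=3$ we put $\Gamma=E(X-\mu)(X-\mu)^T$, a $d\times d$ matrix. Two parameters are *equivalent* if they give the same distribution to $XX^T/\Gamma_{11}$.

### 2.2 Identifiability

**Theorem 1 (Planar Identifiability).** *Let $m=2$ and $k\ge3$. Equivalent parameters have the same shape distribution. The shape distributions of any finite set of pairwise inequivalent parameters are linearly independent. Hence two finite mixtures have the same shape distribution if and only if they give the same weight to every equivalence class.*

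Twins occur already in a one-factor model. Let $X=(1+\lambda b)\mu+e$, where $\mu\ne0$, $\lambda\in\mathbb C$, $b\sim N(0,1)$, and $e$ is independent isotropic noise. The twin replaces $\lambda$ by $\bar\lambda$. Thus shapes cannot reveal whether larger objects tend to be turned clockwise or anticlockwise. Theorem 1 shows that twins are the only ambiguity beyond similarity.

If the weights depend on covariates, Theorem 1 applies at each covariate value. For pairwise inequivalent components and a design of full rank, it therefore identifies the logistic coefficients of Huang et al. (2015) up to relabeling.

**Theorem 2 (Higher Dimensions).**

*(a) Let $m=3$. Equivalent parameters have the same $P_\theta$, $\mu\mu^T/\Gamma_{11}$ and $\Gamma/\Gamma_{11}$. There is an absolute constant $c_0$ such that, if $k\ge c_0M^2$, two mixtures with at most $M$ components have the same reflection shape distribution if and only if they give the same weight to every equivalence class.*

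*(b) For every $m\ge4$ and $k\ge3$, there are three centered Gaussian preforms with distinct reflection shape distributions such that the shape distribution of one is the average of those of the other two.*

The matrix $\mu\mu^T$ determines $\mu$ up to an orthogonal map. Part (a) therefore identifies the mean reflection shape of every cluster, whatever its covariance.

For estimation we need coordinates on the equivalence classes. Rescale $\theta$ so that $\Gamma_{11}=1$, and define its *signature* by

$$S(\theta)=\begin{cases}(\Gamma,\ \mu\mu^*,\ \psi\psi^*,\ \psi\nu^*+\nu\psi^*), & m=2,\\ (\Gamma,\ \mu\mu^T,\ \text{joint moments of the entries of }XX^T\text{ of order}\le r_0), & m=3,\end{cases} \tag{2}$$

where $\psi=vec(\Psi)$ and $\nu=vec(\mu\mu^T)$.

**Proposition 1 (Complete Invariants).** *There is an absolute constant $r_0\ge1$ such that, for $m\in\{2,3\}$ and all $k\ge3$, two parameters are equivalent if and only if their signatures agree.*

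Each entry of the signature depends on row 1 of $X$ and at most $a_m$ other rows, where $a_2=4$ and $a_3=2r_0$.

### 2.3 Estimation algorithm

For $L\ge2$, let $\Theta_L$ be the set of parameters with $\Gamma_{11}=1$, with all entries of $\mu$ and $\Sigma$ at most $L$ in absolute value, and with $\Sigma\succeq I/L$. The largest eigenvalue of $\Sigma$ may grow linearly in $k$, as it does in factor models.

Our target is $S(G)=\sum_j\pi_j\delta_{S(\theta_j)}$. The loss is the Wasserstein distance $W$, the minimum of $E\|v-v'\|_\infty$ over couplings. This loss remains meaningful when components nearly coincide or have tiny weights.

For a small set $F$ of signature entries, a *local fit* $\hat S_F$ estimates the marginal of $S(G)$ on $F$. It uses a bounded number of landmarks, and selects from a grid the $M$-component mixture whose shape histogram best matches the data. Appendix A.6 gives the details. Algorithm 1 assembles the local fits.

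Write $\|v\|_F=\max_{t\in F}|v_t|$, with $\|v\|_\emptyset=0$. Let $B\ge1$ be a fixed power of $L$ that bounds all signature entries on $\Theta_{2L}$. For a target accuracy $\epsilon$, set $\kappa=\epsilon/(9BM^2)$, $\tau=\kappa^3$, and

$$J_{F,t}(S)=\iint|v_t-v'_t|\,(1-\|v-v'\|_F/\tau)_+\,dS(v)\,dS(v'). \tag{3}$$

This quantity is large when entry $t$ separates clusters that $F$ does not.

**Algorithm 1** (Assembly of local fits)

1. Start with $F=\emptyset$, for which $\hat S_F$ is a unit mass.
2. While some $t\notin F$ has $J_{F,t}(\hat S_{F\cup\{t\}})>2\tau$, add it to $F$. Declare failure if $|F|$ exceeds $\binom M2$.
3. Write $\hat S_F=\sum_j\hat\pi_j\delta_{u_j}$. For each $j$ and each $t\notin F$, find an atom of $\hat S_{F\cup\{t\}}$ that has mass at least $\kappa/M$ and is within $\tau/4$ of $u_j$ on $F$. Append its entry $t$ to $u_j$, or append zero if there is no such atom.
4. Return $\hat S=\sum_j\hat\pi_j\delta_{\hat v_j}$, where $\hat v_j$ is the completed vector.

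### 2.4 Finite-sample properties and computational complexity

We count real arithmetic operations and Gaussian random draws at unit cost. Throughout, $L\ge2$ and $0<\epsilon,\delta\le1/2$.

**Theorem 3 (Polynomial Learning).** *Let $m=2$ and $k\ge3$, or let $m=3$ and $k\ge c_1M^3$, where $c_1$ is an absolute constant. There are constants $C,C'$, depending only on $M$, with the following property. For every $G$ with at most $M$ atoms, all in $\Theta_L$, Algorithm 1 applied to*

$$n=\lceil (L/\epsilon)^{C}\log(k/\delta)\rceil$$

*shapes satisfies $W(\hat S,S(G))\le\epsilon$ with probability at least $1-\delta$. It uses at most $k^{a_m}(L/\epsilon)^{C'}\log(k/\delta)$ operations.*

For fixed $M$ and $L$, consistency in $W$ thus requires only $\log k=o(n)$. The power of $k$ in the running time does not depend on $M$.

**Corollary 1 (Planar Clustering).** *Let $m=2$, $k\ge3$, and let $G$ be as in Theorem 3. With $(kL/\epsilon)^{C(M)}\log(1/\delta)$ shapes and operations, one can compute weights $\hat\pi_j$ and Gaussian parameters $\hat\theta_j$ such that, with probability at least $1-\delta$, some coupling $(\gamma_{ij})$ of $\pi$ and $\hat\pi$ satisfies*

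$$\sum_{i,j}\gamma_{ij}\|P_{\theta_i}-P_{\hat\theta_j}\|\le\epsilon^2/10. \tag{4}$$

*Suppose also that $G$ has exactly $M$ atoms, all $\pi_j\ge\epsilon$, and $\|P_{\theta_i}-P_{\theta_j}\|\ge\epsilon$ for $i\ne j$. On the same event, assigning a new shape to its most probable fitted component has, after relabeling, an error probability within $\epsilon$ of the Bayes error.*

The factor $\log k$ and the growth of the exponent with $M$ are both unavoidable.

**Proposition 2 (Lower Bound).** *Let $m\in\{2,3\}$, $k\ge3$, $L\ge3$ and $\epsilon\le1/(6M)$. An estimator that attains $W\le\epsilon$ with probability at least $3/4$, for every $G$ with at most $M$ atoms in $\Theta_L$, needs $n\ge c\max\{\epsilon^{-2}\log k,\ \epsilon^{-(2M-1)}\}$. Here $c>0$ depends only on $M$.*

## 3 Conclusion

Gaussian shape mixtures are identifiable in the plane, and up to reflection in three dimensions when there are enough landmarks. Beyond three dimensions they are not identifiable in general. Under the conditions of Theorem 3, their invariants can be estimated in polynomial time from a sample that is logarithmic in the number of landmarks.

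Several issues remain open. First, the constants $r_0$ and $C(M)$ are not explicit, and the algorithm is not proposed as a practical replacement for EM. Second, we do not know whether three-dimensional identifiability really needs $k$ to grow with $M$. Third, in three dimensions we do not distinguish mirror images or reconstruct the full matrix $\Sigma$, so Corollary 1 is proved only in the plane. Finally, the counterexample in Theorem 2(b) has zero means, and restrictions on the means might restore identifiability.

## Appendix: Proofs

The constant $C$ may change from line to line. It depends only on $M$ and, where that number is fixed, on the number of rows. Since $L\ge2$ and $\epsilon\le1/2$, multiplicative constants can be absorbed into exponents.

### A.1 Two standard tools

The first tool is classical in differential algebra.

**Lemma 1.** *On a connected open subset of a real vector space, let $g_j=R_jp_j^{-1/2}e^{\rho_j}$. Here $R_j>0$, $p_j>0$ and $\rho_j$ are real rational functions without poles there. Put $i$ and $j$ in the same class if $\rho_i-\rho_j$ is constant and $p_i/p_j$ is the square of a rational function. If a finite sum $\sum_jc_jg_j$ vanishes, then so does its part in each class.*

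*Proof.* Within a class, $g_i/g_j$ is rational. Conversely, if $g_i/g_j$ is rational, then so is $e^{2(\rho_i-\rho_j)}$. On a generic complex line, a nonconstant rational function has a pole, possibly at infinity, where its exponential has an essential singularity. So $\rho_i-\rho_j$ is constant, and $i,j$ are in the same class.

If some class sum is nonzero, we obtain a relation $\sum_iU_ig_i=0$ with nonzero rational $U_i$ and indices from different classes. Take a shortest such relation, divide by $U_1g_1$, and apply any partial derivative. The result is a shorter relation of the same kind, so its terms all vanish. Thus $U_2g_2/(U_1g_1)$ is constant, a contradiction. ∎

The second tool is a growth bound.

**(G)** *Let $(\mathcal K_T)_{T\ge2}$ be an increasing semialgebraic family of compact sets. If a continuous semialgebraic function $h$ is positive on every $\mathcal K_T$, then $h\ge T^{-C}$ on $\mathcal K_T$ for some $C$.*

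Indeed, $\max(1,\max_{\mathcal K_T}1/h)$ is nondecreasing in $T$, and is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially (Bochnak, Coste and Roy, 1998, Proposition 2.6.1).

### A.2 Proof of Theorem 1

**Step 1: twins.** Invertible complex linear maps commute with scalars and preserve the twin relation. If $\theta$ has a twin, we may therefore assume that $\Gamma=I$ and $\mu=(\mu_1,0,\dots,0)^T$ with $\mu_1>0$. Then $(X_2,\dots,X_d)$ is centered, circularly symmetric and independent of $X_1$. The twin replaces $X_1$ by $\bar X_1$. Given $X_1$, the distribution of $(X_2,\dots,X_d)/X_1$ depends only on $|X_1|$. This proves the first assertion.

Write the density $\phi_\theta(x)$ of $X$ as a constant times

$$\exp\{-H(x)+\operatorname{Re}Q(x)+2\operatorname{Re}\ell(x)\}.$$

Here $H$ is a Hermitian form, $Q$ is a complex quadratic form, $\ell$ is complex linear, and $|Q|<H$ away from zero. Similarities act by $(H,Q,\ell)\mapsto(|h|^2H,h^2Q,h\ell)$. For $\ell\ne0$,

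$$(H,\omega\ell^2,\ell)\ \text{ and }\ (H,\bar\omega\ell^2,\ell)\ \text{ are equivalent.} \tag{5}$$

To see this, choose coordinates in which $H=|x|^2$ and $\ell$ is a positive multiple of $x_1$. The two distributions then differ by conjugating $X_1$, whose mean $\mu_1$ is nonzero. Multiplying the second random vector by $\mu_1/\bar\mu_1$ gives the twin of the first.

**Step 2: the density.** The Bookstein coordinates $u=(X_2,\dots,X_d)/X_1$ have density $f_\theta(1,u)$, where

$$f_\theta(z)=\int_{\mathbb C}|h|^{2d-2}\phi_\theta(hz)\,dh.$$

Put $\Delta=H^2-|Q|^2$ and $N=H|\ell|^2+\operatorname{Re}(\bar Q\ell^2)$. A bivariate Gaussian integral gives

$$\int_{\mathbb C}e^{-H|h|^2+\operatorname{Re}(Qh^2)+2\operatorname{Re}(\ell h)}\,dh=\pi\Delta^{-1/2}e^{N/\Delta}.$$

Differentiating with respect to the value of $H$, we obtain

$$f_\theta\propto(-\partial/\partial H)^{d-1}\{\Delta^{-1/2}e^{N/\Delta}\}. \tag{6}$$

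This has the form required in Lemma 1. Since $f_\theta(hz)=|h|^{-2d}f_\theta(z)$, a linear relation among shape distributions is a relation among the $f_\theta$ on $\mathbb C^d\setminus\{0\}$.

Suppose that pairwise inequivalent parameters satisfy such a relation with nonzero coefficients. By Lemma 1, we may assume that they lie in one class. There are at least two of them, because $f_\theta>0$.

We have $N\ge(H-|Q|)|\ell|^2$, so $N/\Delta$ is nonnegative and vanishes exactly on the kernel of $\ell$. This kernel is nontrivial, since $d\ge2$. The functions $N_j/\Delta_j$ differ by constants and have minimum zero, so they are equal. Hence the $\ell_j$ are nonzero multiples of a single form, which may be zero.

**Step 3: $\Delta$ is squarefree if $Q\ne0$.** In factorizations we treat $z$ and $\bar z$ as independent variables. The polynomial $\Delta$ has bidegree $(2,2)$ and is positive on $\mathbb C^d\setminus\{0\}$. It therefore has no factor that is linear in $z$ alone or in $\bar z$ alone.

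A repeated factor would thus give $\Delta=g^2$ with $g$ of bidegree $(1,1)$. This $g$ is real and nonzero on $\mathbb C^d\setminus\{0\}$, so we may take it positive. Then $H+g$ is a form of rank $d\ge2$, hence irreducible. But it divides $H^2-g^2=Q\bar Q$, each of whose irreducible factors involves only $z$ or only $\bar z$. This is a contradiction.

The ratios $\Delta_i/\Delta_j$ are squares. So either all $Q_j$ vanish, or none does and the $\Delta_j$ are proportional.

Suppose first that all $Q_j$ vanish. If the $\ell_j$ are nonzero, apply similarities to make them equal. Equality of $N_j/\Delta_j=|\ell_j|^2/H_j$ then makes the $H_j$ equal, contrary to inequivalence. If the $\ell_j$ vanish, the relation reads $\sum_jc_jH_j^{-d}=0$, with the $H_j$ irreducible and pairwise nonproportional. Clearing denominators and reducing modulo $H_1$ gives $c_1=0$, again a contradiction.

We may therefore rescale the components so that they share the same $\Delta$, and hence the same $N$.

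**Step 4: the $H_j$ are distinct.** Suppose that two components share $H$. They then share $|Q|^2$, so after a rotation they are $(H,Q,\ell)$ and $(H,Q,\alpha\ell)$. They are similar if $\ell=0$ or $\alpha^2=1$. Otherwise, equality of $N$ gives

$$2(1-|\alpha|^2)H\ell\bar\ell+(1-\alpha^2)\bar Q\ell^2+(1-\bar\alpha^2)Q\bar\ell^2=0.$$

Thus $Q=\ell q$ for a linear form $q$, and

$$2(1-|\alpha|^2)H+(1-\alpha^2)\bar q\ell+(1-\bar\alpha^2)q\bar\ell=0.$$

Evaluation at a nonzero point of the kernel of $\ell$ gives $|\alpha|=1$. The remaining identity forces $q=\omega\ell$ with $\bar\omega=\bar\alpha^2\omega$. Rotating the second component by $\bar\alpha$ now gives the pair (5), contrary to inequivalence.

**Step 5: comparing distinct $H$.** Let $(H,Q,\ell)$ and $(H',Q',\ell')$ be two components. Choose coordinates in which $H+H'=\sum_a|z_a|^2$ and $H-H'=\sum_at_a|z_a|^2$, with the $t_a$ not all zero. Equality of $\Delta$ gives

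$$\sum_at_a|z_a^2|^2+\sum_{a<b}(t_a+t_b)|z_az_b|^2=|Q|^2-|Q'|^2. \tag{7}$$

As a Hermitian form in the quadratic monomials, the right side has at most one positive and one negative eigenvalue. Suppose $t_1>0$, the negative case being symmetric. For each $b\ne1$ we must have $t_1+t_b\le0$, and so $t_b<0$. Only one negative coefficient is allowed, so $d=2$ and $t_2=-t_1$. This proves the theorem for $d\ge3$.

**Step 6: triangles.** Let $d=2$, and order the coordinates so that $t=t_1>0$. Then

$$H=h_1|z_1|^2+h_2|z_2|^2,\qquad H'=h_2|z_1|^2+h_1|z_2|^2,\qquad h_{1,2}=(1\pm t)/2.$$

The form (7) has rank two, so $Q,Q'$ span the same space as $z_1^2,z_2^2$. Write $Q=q_1z_1^2+q_2z_2^2$. Since $|Q'|^2$ has rank one, $(|q_1|^2-t)(|q_2|^2+t)=|q_1q_2|^2$. Thus $|q_1|^2-|q_2|^2=t=h_1^2-h_2^2$. With $s_a=|q_a|/h_a<1$, this becomes

$$h_1^2(1-s_1^2)=h_2^2(1-s_2^2).$$

In particular, $s_1>s_2$. The first coordinate axis is therefore the set on which $|Q|/H$ is largest, and the second is its $H$-orthogonal complement. So $(H,Q)$ determines both axes, the numbers $s_1,s_2$, the ratio $h_1/h_2$, and hence $H'$. By Step 4, the relation has exactly two terms.

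For $d=2$, formula (6) reads

$$f_\theta\propto\Delta^{-5/2}e^{N/\Delta}\{H(\Delta+2N)-|\ell|^2\Delta\}.$$

The relation thus gives $(H-cH')(\Delta+2N)=\gamma|\ell|^2\Delta$ for constants $c,\gamma$. If $\ell=0$, then $H=cH'$. Otherwise, neither $\ell$ nor $\bar\ell$ divides the positive polynomial $\Delta+2N$. Hence $H-cH'=\gamma'|\ell|^2$ and $\gamma'(\Delta+2N)=\gamma\Delta$. Evaluation on the kernel of $\ell$ gives $\gamma'=\gamma$, and then $\gamma'N=0$. Again $H=cH'$, which is impossible because $h_1\ne h_2$. ∎

### A.3 Proof of Theorem 2 and of Proposition 1 for $m=3$

We first treat the case in which size is observed.

**Lemma 2.** *Let $Y$ range over nonsingular Gaussian $r\times3$ matrices. The distribution of $YY^T$ determines $\mu\mu^T$ and $\Gamma$. The Laplace transforms of distinct such distributions are linearly independent on every neighborhood of zero.*

*Proof.* For a small symmetric $A$, put $\tilde A=I_3\otimes A$. Then

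$$\varphi(A)=Ee^{-\operatorname{tr}(AYY^T)/2}=p(A)^{-1/2}e^{-\rho(A)/2},$$

where

$$p(A)=\det(I+\Sigma\tilde A),\qquad \rho(A)=vec(\mu)^T\tilde A(I+\Sigma\tilde A)^{-1}vec(\mu).$$

Since $\rho(0)=0$, Lemma 1 shows that $\varphi$ determines $\rho$, and hence $p$. Their linear terms are $\operatorname{tr}(A\mu\mu^T)$ and $\operatorname{tr}(A\Gamma)$. This proves the first assertion.

Define the *order* of a nonzero polynomial $g(A)$ as the degree in $t$ of $g(A+taa^T)$, with $A$ and $a$ indeterminate. Orders add under multiplication. A nonconstant polynomial has positive order, because the matrices $aa^T$ span the symmetric matrices. The order of $p$ is at most three, since $I_3\otimes aa^T$ has rank three. It equals three, since $p(taa^T)=\det\{I_3+t\operatorname{Cov}(Y^Ta)\}$.

By Lemma 1, it suffices to consider a relation within one class. There the $\rho_j$ agree and $p_j=p_0q_j^2$, with a common squarefree $p_0$ and $p_0(0)=q_j(0)=1$. The $q_j$ are distinct and all have the same order, which is zero or one.

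If that order is zero, the class has a single member. If it is one, the $q_j$ are irreducible and pairwise nonproportional, and the relation reads $\sum_jc_j/q_j=0$. Clearing denominators and reducing modulo each $q_j$ gives $c_j=0$. ∎

*Proof of Proposition 1 for $m=3$.* We use Theorem 1 of Draisma (2019). Let $\mathcal P$ be a polynomial functor of finite degree on finite-dimensional vector spaces over an infinite field. Consider families of Zariski-closed sets $Z(V)\subseteq\mathcal P(V)$ that are preserved by the maps induced by all linear maps $V\to V'$. The theorem states that every descending chain of such families stabilizes.

Apply it over $\mathbb R$ to pairs of parameters, so that

$$\mathcal P(V)=\{(V\otimes\mathbb R^3)\oplus\operatorname{Sym}^2(V\otimes\mathbb R^3)\}^{\oplus2}.$$

Gaussian moments are polynomials in the parameters. Let $Z_l(V)$ be the set of pairs at which the polynomials giving the moments of $XX^T$ of order at most $l$ agree. These sets are closed and are preserved by linear maps of the rows. The chain therefore stabilizes at some $r_0\ge1$, independent of $\dim V$.

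Equal signatures thus give equal moments of $XX^T/\Gamma_{11}$ of all orders. The distributions then agree, because $\varphi$ is analytic at zero. The converse, and the first sentence of Theorem 2(a), follow from Lemma 2 and the fact that $XX^T$ determines the reflection shape. ∎

The next lemma restores the missing size, up to one constant for each component. Write $E_j$ for expectation under $\theta_j$.

**Lemma 3 (Size Reference).** *Let $m=3$, let $\theta_1,\dots,\theta_K$ be any parameters, and let $Y=b^TX$, where $b$ is $d\times r$ of rank $r$. Suppose that $d\ge9K(r+12K+1)$. There are numbers $\sigma_j$, each between the extreme eigenvalues of $\Sigma_j$, with the following property. For all real $c_j$ and all positive definite $A$, the function*

$$\Phi(s)=\sum_jc_jE_j\big[\{\operatorname{tr}(AYY^T)/\sigma_j\}^s\big]$$

*is analytic on $\operatorname{Re}s>-1$ and satisfies*

$$|\Phi(it)|\le g(t)\,\Big\|\sum_jc_jP_{\theta_j}\Big\|\qquad(t\in\mathbb R), \tag{8}$$

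*where $g$ is a universal continuous function.*

*Proof.* Analyticity holds because $Y$ is a nonsingular Gaussian in at least three dimensions.

Choose nonzero $w_1,\dots,w_{12K+1}\in\mathbb R^d$ successively, so that under every $\theta_j$ the vector $X^Tw_l$ is centered and is uncorrelated with $Y$ and with all earlier $X^Tw_{l'}$. This imposes at most $3K+9K(r+12K)<d$ homogeneous linear conditions on $w_l$, so it is possible. Scale $w_l$ so that $\sum_j\operatorname{tr}\operatorname{Cov}_j(X^Tw_l)=1$. The tuples $(\operatorname{Cov}_j(X^Tw_l))_{j\le K}$ then lie in an affine space of dimension $6K-1$.

Tverberg's (1966) theorem states that any $2(D+1)+1$ points in $\mathbb R^D$ can be split into three sets whose convex hulls meet. With $D=6K-1$, we obtain disjoint index sets $I_1,I_2,I_3$, and convex weights $\lambda_l$ on each, that produce a common tuple $(V_j)_{j\le K}$.

Put $a_i=\sum_{l\in I_i}\sqrt{\lambda_l}\,w_l$, and let $Z$ be the $3\times3$ matrix with rows $a_i^TX$. Under every $\theta_j$, these rows are independent $N(0,V_j)$ vectors, independent of $Y$. Multiply all $a_i$ by a common constant so that $|a_1|=1$, rescaling the $V_j$ accordingly. Then $\sigma_j=(\det V_j)^{1/3}$ lies between the extreme eigenvalues of $\Sigma_j$.

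Under $\theta_j$ we have $|\det Z|^{2/3}=\sigma_jU^{1/3}$, where $U$ is a product of independent $\chi_1^2$, $\chi_2^2$ and $\chi_3^2$ variables. The statistic

$$\{\operatorname{tr}(AYY^T)/|\det Z|^{2/3}\}^{it}$$

is a function of the reflection shape and has modulus one. Its integral against $\sum_jc_jP_{\theta_j}$ is $\Phi(it)\,EU^{-it/3}$. The last factor is a product of gamma functions and nonzero terms, so it never vanishes. Take $g(t)=1/|EU^{-it/3}|$. ∎

*Proof of Theorem 2(a).* Suppose that $\sum_{j\le K}c_jP_{\theta_j}=0$, where $K\le2M$ and the $\theta_j$ are pairwise inequivalent with $\Gamma_{11}=1$. Choose $c_0$ so that $d\ge18M(r_0+24M+2)$.

By Proposition 1, for each pair $i\ne j$ there is an $l\le r_0$ such that

$$(E_i-E_j)\prod_{h\le l}|X^Tb_h|^2$$

is a nonzero polynomial in $b_1,\dots,b_l$. Let $b$ have as columns the first coordinate vector and generic vectors $b_1,\dots,b_{r_0}$. For $Y=b^TX$, the distributions of $YY^T$ under the $\theta_j$ are then distinct.

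Take $\sigma_j$ from Lemma 3. The distributions of $YY^T/\sigma_j$ are also distinct, since by Lemma 2 each determines $\Gamma_{11}/\sigma_j=1/\sigma_j$. By (8), $\Phi$ vanishes on the imaginary axis, and hence identically. Its values at the nonnegative integers show that the Laplace transforms of $YY^T/\sigma_j$ satisfy $\sum_jc_j\varphi_j=0$ near zero. Lemma 2 gives $c_j=0$ for all $j$. ∎

*Proof of Theorem 2(b).* Let the rows $X_1,\dots,X_d$ be independent and centered. Give $X_1$ the covariance $\operatorname{diag}(a,a,b,b,1,\dots,1)$, and give the other rows the identity. Call the shape distribution $P_{ab}$.

Rotating $X_1$ onto a fixed axis leaves the other rows standard normal and independent of $|X_1|$. So $P_{ab}$ depends linearly on the distribution of $|X_1|^2$. Now

$$Ee^{-t|X_1|^2/2}=(1+at)^{-1}(1+bt)^{-1}(1+t)^{-(m-4)/2},$$

and

$$\frac1{(1+t)(1+2t)}+\frac1{(1+2t)(1+3t)}=\frac2{(1+t)(1+3t)}.$$

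Thus $P_{13}=(P_{12}+P_{23})/2$. The reflection shape statistic $|X_1|^2/|X_2|^2$ has mean $(2a+2b+m-4)/(m-2)$, which differs in the three cases. ∎

### A.4 The planar signature

Formula (2) is unchanged by similarities and by passing to the twin. The next lemma supplies the converse, and so completes the proof of Proposition 1.

**Lemma 4.** *Let $m=2$, $\theta\in\Theta_L$ and $\eta_0=\{\epsilon/(dL)\}^C$, where $C$ is a sufficiently large absolute constant.*

*(a) Let $\theta'=(\mu',\Gamma',\Psi')$ have $\Gamma'$ Hermitian, $\Gamma'_{11}=1$ and $\Psi'$ symmetric. If $\eta=\|S(\theta)-S(\theta')\|_\infty\le\eta_0$, then $\theta'$ is a nonsingular Gaussian parameter and $\|P_\theta-P_{\theta'}\|\le\epsilon$. If $\eta=0$, then $\theta'$ is equivalent to $\theta$.*

*(b) From any vector within $\eta_0$ of $S(\theta)$, a parameter $\theta'$ with $\|P_\theta-P_{\theta'}\|\le\epsilon$ can be computed in time polynomial in $dL/\epsilon$.*

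*Proof.* All error terms are entrywise, with absolute constants. We use a pivot rule. Suppose a Hermitian matrix $D$ is within $\eta$ of $xx^*$, and let $D_{pp}$ be its largest diagonal entry. Set $\hat x=0$ if $D_{pp}\le4\eta$, and $\hat x=D_{\cdot p}/\sqrt{D_{pp}}$ otherwise. Then

$$\hat x=\alpha x+O(\sqrt\eta)\quad\text{for some }|\alpha|=1.$$

This follows from $|x_i|^2\le D_{pp}+\eta$ and, in the second case, from $|x_p|/\sqrt{D_{pp}}=1+O(\eta/D_{pp})$.

(a) Apply the rule to $\mu'\mu'^*$ and $\psi'\psi'^*$. After rotating $\theta'$, we find that it is within $O(\sqrt\eta)$ of $\theta_\beta=(\mu,\Gamma,\beta\Psi)$ for some $|\beta|=1$. With $e=(\beta-1)\psi$, the last block of the signature gives

$$\|e\nu^*+\nu e^*\|_\infty\le\lambda^3,\qquad\text{where }\lambda^3=O(L^2\sqrt\eta). \tag{9}$$

There are three cases.

- If $|\beta-1|\le\lambda$, then $\theta_\beta$ is within $O(L\lambda)$ of $\theta$.
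- If $\|\nu\|_\infty\le\lambda$, then $\theta$ and $\theta_\beta$ are within $\sqrt\lambda$ of the similar parameters $(0,\Gamma,\Psi)$ and $(0,\Gamma,\beta\Psi)$.
- Otherwise, choose $p$ with $|\nu_p|=\|\nu\|_\infty$. Column $p$ of (9) gives $e=-(\bar e_p/\bar\nu_p)\nu+O(\lambda^3/|\nu_p|)$. Entry $(p,p)$ bounds the real part of $\bar e_p/\bar\nu_p$ by $\lambda^3/|\nu_p|^2$. Hence $e=it\nu+O(\lambda^2)$ for a real $t$. So $\psi=\omega\nu+O(\lambda)$ with $\omega=it/(\beta-1)$, and this $\omega$ satisfies $\beta\omega=\bar\omega$. Thus $\theta$ and $\theta_\beta$ are within $O(\lambda)$ of a pair of twins.

For $\eta=0$ this proves equivalence. In general, $\theta$ and $\theta'$ are within $\zeta=O(L^2\eta^{1/12})$ of an equivalent pair. The covariance of $\theta_\beta$ is a rotation of that of $\theta$. So all covariances involved are at least $I/(2L)$ when $dL\zeta$ is small. Pinsker's inequality for Gaussians then gives $\|P_\theta-P_{\theta'}\|=O(dL\zeta)$.

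(b) Make the given blocks Hermitian, read off $\Gamma'$, and set $\Gamma'_{11}=1$. Obtain $\mu'$ and $\Psi'$ by the pivot rule, and symmetrize $\Psi'$. Multiply $\Psi'$ by the point on a grid of the unit circle, with mesh $\sqrt{\eta_0}$, that best fits the last block. The resulting signature is within $O(L^3\sqrt{\eta_0})$ of $S(\theta)$. For $C$ large, the bound proved in (a) applies. ∎

### A.5 An inverse bound in fixed dimension

**Lemma 5.** *Fix $M$ and $r\ge2$. Let $d=r$ if $m=2$, and $d=18M(r+24M+1)$ if $m=3$. Let $S_r$ be the signature of the first $r$ rows. There is a constant $C$ such that, for all $G,G'$ with at most $M$ atoms in $\Theta_L$,*

$$\|P_G-P_{G'}\|\le(\epsilon/L)^C\quad\Longrightarrow\quad W(S_r(G),S_r(G'))\le\epsilon.$$

*Proof for $m=3$.* Consider two $M$-component Gaussian mixtures on $r\times3$ matrices, with no scale normalization. The differences between their moments of $YY^T$ are polynomials in the weights and parameters. By Hilbert's basis theorem, there is an $r_1$ such that all these differences vanish once those of order at most $r_1$ do. In that case, Lemma 2 shows that the two distributions of signatures agree.

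Let $\mathcal K_T$ consist of the pairs of mixtures whose parameter entries are bounded by $T$, whose covariances are at least $I/T$, and whose signature distributions are at $W$-distance at least $1/T$. This distance is continuous and semialgebraic in the weights and parameters. By (G), every pair in $\mathcal K_T$ has a moment of order at most $r_1$ that differs by at least $T^{-C_1}$, for a fixed $C_1$.

Now apply Lemma 3 to all atoms of $G$ and $G'$. Let $Y$ be the first $r$ rows, and let the $c_j$ be the signed weights of $G-G'$. For $I\preceq A\preceq2I$, we have $|\Phi|\le L^C$ on the half-disc $\{\operatorname{Re}s\ge0,\ |s|\le r_1+1\}$. On its diameter, (8) gives $|\Phi|\le C\|P_G-P_{G'}\|$. The two-constants theorem, that is, the maximum principle for $\log|\Phi|$, yields

$$|\Phi(l)|\le L^C\|P_G-P_{G'}\|^{1/C},\qquad l=1,\dots,r_1.$$

Each $\Phi(l)$ is a polynomial of degree $l$ in $A$, so its coefficients obey a bound of the same form. Up to fixed factors, they are the moment differences of the two mixtures of $Y/\sqrt{\sigma_j}$.

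These rescaled mixtures have the signature distributions $S_r(G)$ and $S_r(G')$. If the distance between those exceeded $\epsilon$, the pair would lie in $\mathcal K_T$ with $T=L^C/\epsilon$. This is impossible when $\|P_G-P_{G'}\|$ is at most a sufficiently high power of $\epsilon/L$. ∎

*Proof for $m=2$.* We first prove the following bound. If $K\le2M$, and $\theta_1,\dots,\theta_K\in\Theta_T$ have signatures at mutual distance at least $1/T$, then

$$\Big\|\sum_jc_jP_{\theta_j}\Big\|\ge T^{-C_1}\max_j|c_j|. \tag{10}$$

Let $f_j(u)$ be the Bookstein densities. By (6), the matrix $(\partial^\alpha f_j(u)/f_j(u))_{\alpha,j}$ has entries that are rational in $u$ and the parameters, with denominators that do not vanish. By Theorem 1 and analyticity, it has rank $K$ at every $u$ whenever the parameters are pairwise inequivalent.

Apply Hilbert's basis theorem to the numerators of its $K\times K$ minors. It gives a fixed $r_1$ such that the rows with $|\alpha|\le r_1$ already have rank $K$ at all such points. By (G), the smallest singular value of this finite matrix is at least $T^{-C}$ whenever $|u|$ is at most a fixed power of $T$.

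Assume that $|c_1|=\max_j|c_j|=1$. Under $\theta_1$, with probability at least $1/2$, we have $|X|\le T^C$ and $|X_1|\ge T^{-C}$. So there is a point $u$ with $|u|\le T^C$ and $f_1(u)\ge T^{-C}$. At this point, some derivative of $f=\sum_jc_jf_j$ of order at most $r_1$ has absolute value at least $T^{-C}$.

Differentiation under the integral defining $f_\theta$ bounds all derivatives of $f$ of order $r_1+1$ by $T^C$. Taylor's theorem, with the equivalence of norms on polynomials of degree at most $r_1$, now gives for $0<\varrho\le1$

$$\int_{|u'-u|\le\varrho}|f(u')|\,du'\ \ge\ \varrho^{2d-2}\big(T^{-C}\varrho^{r_1}-T^C\varrho^{r_1+1}\big).$$

Taking $\varrho=T^{-2C}/2$ proves (10).

It remains to merge nearby atoms. Set

$$\epsilon_0=\epsilon,\qquad \epsilon_{l+1}=(\epsilon_l/L)^{C_2},\qquad \delta_l=\epsilon(\epsilon_l/L)^{C_1}/(24MB).$$

By Lemma 4, we can choose $C_2$ so large that $\epsilon_{l+1}\le\epsilon_l/4$, and that signatures within $\epsilon_{l+1}$ give distributions within $\delta_l$.

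For some $l\le\binom{2M}2$, no distance between signatures of atoms of $G$ or $G'$ lies in $[\epsilon_{l+1},\epsilon_l)$. Being closer than $\epsilon_{l+1}$ is then an equivalence relation on these atoms. Replace each atom by a representative of its group.

If $\|P_G-P_{G'}\|\le\delta_l$, the two new mixtures are within $3\delta_l$ of each other. By (10) with $T=L/\epsilon_l$, their weights differ by at most $\epsilon/(8MB)$ at each representative. Therefore

$$W(S_r(G),S_r(G'))\le\epsilon/4+2\epsilon_{l+1}\le\epsilon.$$

Since $l$ is bounded in terms of $M$, we have $\delta_l\ge(\epsilon/L)^C$. ∎

### A.6 Proof of Theorem 3

**Step 1: local fits.** Put $\eta=\kappa^6/(8BM^2)$ and $r=a_m\{\binom M2+1\}+1$. If $m=2$ and $r>d$, replace $r$ by $d$. Let $d_1$ be the number of rows required in Lemma 5. For $m=3$, choose $c_1$ so that $d\ge d_1$.

For each $F$ with $|F|\le\binom M2+1$, choose by a fixed rule a list of $d_1$ rows. The list starts with row 1, and its first $r$ members include all rows used by $F$. The shape of these rows is a function of the observed shape, and their marginal parameters lie in $\Theta_L$.

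Scale the selected rows of each observation to unit Frobenius norm. Then apply an independent uniform element of $SO(2)$ if $m=2$, or of $O(3)$ if $m=3$. The resulting point on the unit sphere of $\mathbb R^{md_1}$ determines the shape, or reflection shape, of those rows. Its density is an average of functions of the form

$$x\mapsto\int_0^\infty s^{md_1-1}\phi_\theta(sxR)\,ds,$$

where $\phi_\theta$ is the Gaussian density of the selected rows. Gaussian decay of $\nabla\phi_\theta$ makes this density Lipschitz with constant $L^C$.

Partition the sphere by cubes of side $\xi$. The total variation norm of the difference of two such distributions is then at most the $\ell_1$ distance between their cell probabilities, plus $L^C\xi$.

Rounding weights and parameters gives a grid of at most $(L/\xi)^C$ mixtures on $d_1$ rows, each with at most $M$ atoms in $\Theta_{2L}$. The grid can be chosen so that every such mixture on $\Theta_L$ is within $\xi$ of a grid member in total variation. Simulate a histogram of $n$ draws from each member. Select the member $G'$ whose histogram is closest in $\ell_1$ to that of the data. The local fit $\hat S_F$ is the marginal of $S_r(G')$ on $F$.

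There are at most $d^{d_1}$ lists of rows and $\xi^{-C}$ cells. Suppose that $n\ge(L/\xi)^C\log(k/\delta)$. By Hoeffding's inequality and a union bound, all observed and simulated histograms are within $\xi$ of their expectations in $\ell_1$, with probability at least $1-\delta$.

On this event, the cell probabilities of $G'$ are within $5\xi$ of the true ones. Its shape distribution is therefore within $L^C\xi$ of the true one on those rows. Take $\xi$ to be a sufficiently high power of $\eta/L$. Lemma 5 then gives

$$W(\hat S_F,S(G)_F)\le\eta\quad\text{simultaneously for all }|F|\le\tbinom M2+1, \tag{11}$$

where $S(G)_F$ is the marginal on $F$. We assume (11) from now on, and write $S(G)=\sum_i\pi_i\delta_{v_i}$.

**Step 2: the loop.** The integrand in (3) is Lipschitz in each argument with constant $3B/\tau$. Thus each value of $J_{F,t}$ used by the algorithm is within $6B\eta/\tau\le\tau$ of its true value.

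Whenever $t$ is added, $J_{F,t}(S(G))>\tau$. Some pair therefore has $\|v_i-v_{i'}\|_F<\tau$ and $|v_{it}-v_{i't}|>\tau$. A pair can play this role only once, so the loop stops with $|F|\le\binom M2$. At that point,

$$J_{F,t}(S(G))\le3\tau\qquad(t\notin F). \tag{12}$$

**Step 3: completion.** Let $(\gamma_{ij})$ be an optimal coupling of $S(G)_F$ and $\hat S_F$. Consider a pair with $\gamma_{ij}\ge\kappa$. Then $\pi_i\ge\kappa$ and $\|v_i-u_j\|_F\le\eta/\kappa$.

Fix $t\notin F$, and take an optimal coupling on $F\cup\{t\}$. It sends mass at least $\kappa/M$ from $v_i$ to some atom, which must be within $M\eta/\kappa$ of $v_i$. Since $(M+1)\eta/\kappa\le\tau/4$, step 3 of the algorithm finds an admissible atom.

Let $w$ be the atom it selects. This atom receives mass at least $\kappa/M^2$ from some $v_{i'}$. Hence $\pi_{i'}\ge\kappa/M^2$ and $\|w-v_{i'}\|_{F\cup\{t\}}\le M^2\eta/\kappa$. It follows that

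$$\|v_i-v_{i'}\|_F\le\tau/4+(M^2+1)\eta/\kappa\le\tau/2.$$

Now (12) gives $\pi_i\pi_{i'}|v_{it}-v_{i't}|\le6\tau$, so $|v_{it}-v_{i't}|\le6M^2\kappa$. Therefore $\|\hat v_j-v_i\|_\infty\le7M^2\kappa$.

The remaining pairs carry total mass at most $M^2\kappa$, at distance at most $2B$. Thus

$$W(\hat S,S(G))\le9BM^2\kappa=\epsilon.$$

The signature has $O(k^{a_m})$ entries, and the algorithm passes through them at most $\binom M2+2$ times. Each local fit costs at most $(L/\epsilon)^Cn$ operations. This gives the stated running time. ∎

### A.7 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* Put $\epsilon'=\epsilon^2/10$, and let $\eta_0$ be the tolerance in Lemma 4 for accuracy $\epsilon'/2$. Run Algorithm 1 with accuracy $\eta_0\epsilon'/4$, and apply Lemma 4(b) to each atom. Replace any output whose covariance is not positive definite by a fixed valid parameter. Under an optimal coupling, pairs farther apart than $\eta_0$ have total mass at most $\epsilon'/4$. This proves (4).

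Under the additional assumptions, let $i(j)$ index a true component closest to $P_{\hat\theta_j}$. Every other true component is at distance at least $\epsilon/2$ from $P_{\hat\theta_j}$. By (4), the pairs with $i\ne i(j)$ have total mass at most $\epsilon/5$. Since all $\pi_i\ge\epsilon$, the map $j\mapsto i(j)$ is onto. There are at most $M$ fitted components, so it is a bijection. After relabeling,

$$\sum_j\|\pi_jP_{\theta_j}-\hat\pi_jP_{\hat\theta_j}\|\le\epsilon'+2\epsilon/5\le\epsilon.$$

Let $f_j$ and $\hat f_j$ be the true and fitted densities. Where the Bayes rule chooses $i$ and the fitted rule chooses $j\ne i$,

$$\pi_if_i-\pi_jf_j\le|\pi_if_i-\hat\pi_i\hat f_i|+|\pi_jf_j-\hat\pi_j\hat f_j|.$$

Integration bounds the excess error by $\epsilon$. ∎

*Proof of Proposition 2.* The constructions are standard, and they apply even if the preforms themselves are observed. Take $\Sigma=I/m$. Let $\mu(a,t)$ have first column $e_1+ae_t$ and all other columns zero, where $e_t$ is a coordinate vector and $2\le t\le d$. Entry $(1,t)$ of the mean block of the signature is then $a$.

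The $k-1$ single-component models with means $\mu(0,2)$ and $\mu(3\epsilon,t)$ are at mutual distance at least $3\epsilon$. Their Kullback–Leibler divergences are $O(\epsilon^2)$. Fano's inequality gives $n\ge c\epsilon^{-2}\log k$.

Next, give the mean $\mu(3\epsilon j,2)$ the weight $2^{2-2M}\binom{2M-1}j$, for $0\le j<2M$. The even indices and the odd indices define two $M$-component mixtures at distance at least $3\epsilon$. The difference of their densities is a multiple of a finite difference of order $2M-1$ of a Gaussian density, with step $3\epsilon$. Its $L_1$ norm is therefore at most $C\epsilon^{2M-1}$. Distinguishing the two mixtures requires $n\ge c\epsilon^{-(2M-1)}$. ∎
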